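# A Short Proof of the Control Error Estimate in Discretized PDE-constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** — We give a short proof of Becker's two-sided a posteriori estimate for the control error in Galerkin discretizations of optimal control problems without control constraints. The hypotheses are the original ones: three-times differentiable data, a smooth solution operator, and a reduced Hessian that is uniformly coercive on a ball around the optimal control reaching the discrete one. Both bounds are read off from one identity, which comes from the symmetry of the Hessian of the Lagrangian and has an explicit cubic remainder. The same identity gives the upper bound for convex control constraints with a conforming discretization.

**Keywords:** A posteriori error estimates, Optimal control, Weighted residuals

## 1. INTRODUCTION

Let $Q$ and $V$ be real Hilbert spaces of controls and states, and let $Q_{ad}\subset Q$ be closed and convex. We study the problem

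$$\inf_{q\in Q_{ad}}J(q,u)\quad\text{subject to}\quad u\in V,\quad a(q,u)(v)=l(v)\quad\forall v\in V, \tag{1.1}$$

where $l\in V^*$ and $a:Q\times V\times V\to\mathbb R$ is linear in its last argument. Given finite-dimensional subspaces $Q_h\subset Q$, $V_h\subset V$ and a convex set $Q_{ad,h}\subset Q_{ad}\cap Q_h$, its Galerkin approximation is

$$\inf_{q_h\in Q_{ad,h}}J(q_h,u_h)\quad\text{subject to}\quad u_h\in V_h,\quad a(q_h,u_h)(v_h)=l(v_h)\quad\forall v_h\in V_h. \tag{1.2}$$

For smooth problems without control constraints, and under the hypotheses (H1) and (H2) below, Becker [1, Theorem 3.1] proved that a certain weighted residual $\eta$ of the optimality system satisfies

$$\gamma\|q-q_h\|_Q^2\le\eta+\text{cubic remainder},\qquad \eta\le C\|q-q_h\|_Q^2+\text{cubic remainder}. \tag{1.3}$$

The estimator and the theorem are his. Our contribution is a simpler proof.

The only earlier proof known to us is the one in [1], which works with values of the reduced cost functional $j$. It bounds the control error by $j(q_h)-j(q)$ and splits this difference at the discrete optimal value. Each part is written as an integral along a path and treated by the trapezoidal rule, as in the dual weighted residual method [2]. A further argument, based on convexity, yields the lower bound.

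We avoid the values of $j$ altogether. The residual $\eta$ and the number $j'(q_h)(q_h-q)$ turn out to be the values at $1$ and $0$ of one scalar function, whose derivative at $0$ vanishes because Hessians are symmetric. Taylor's formula and the mean value theorem then give an identity that contains both halves of (1.3). No estimate of the cost gap, splitting, quadrature, or separate proof of the lower bound is needed.

The ingredients are classical. Exchanging the arguments of a symmetric form is the Maxwell–Betti reciprocity argument, and a related exchange serves to compare primal and dual residuals in [2]. The quantity $j'(q_h)(q_h-q)$ already appears in [1, Proposition 2.2], as a bound for $\frac\gamma2\|q-q_h\|_Q^2$. It is remarked there that it can be related to residuals, but this is not used to prove (1.3). Estimating the control error through the reduced gradient at the approximate control is a standard technique; see [4, 6], and [5] for two-sided bounds in the linear-quadratic case. Two-sided estimates in terms of norms of residuals, for linear state equations, can be found in [3].

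Section 2 states the hypotheses and Section 3 contains the proof. Section 4 deals with control constraints, and Section 5 shows that the remainder cannot be dropped from the upper bound.

### 1.1. Notation.

We set $X:=Q\times V\times V$, with the Hilbert product norm $\|\cdot\|$, and $X_h:=Q_h\times V_h\times V_h$. Primes denote Fréchet derivatives, and subscripts mark partial derivatives. In $a'_u(q,u)(v,z)$, the direction of differentiation is always $v$ and the test function is $z$. The segment joining two points is written $[\cdot,\cdot]$.

## 2. HYPOTHESES AND STRUCTURE OF THE OPTIMIZATION PROBLEM

We adopt the setting of [1]. The functions $a$ and $J$ are three-times differentiable, and $(q,u)$ and $(q_h,u_h)$ are local solutions of (1.1) and (1.2). On an open set $U$ containing $q$ and $q_h$, the state equation is uniquely solvable, with a solution operator $S:U\to V$ of class $C^2$. The discrete state equation has a differentiable solution operator $S_h:U\cap Q_h\to V_h$ with $S_h(q_h)=u_h$. The *reduced functionals* are

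$$j(p):=J(p,S(p)),\qquad j_h(p_h):=J(p_h,S_h(p_h)).$$

Local minimality over convex sets gives

$$j'(q)(p-q)\ge0\quad\forall p\in Q_{ad},\qquad j_h'(q_h)(p_h-q_h)\ge0\quad\forall p_h\in Q_{ad,h}. \tag{2.1}$$

We assume that there are $\gamma>0$ and $\xi\in(0,\infty]$ such that $U$ contains the open ball $B_\xi(q)$ and

$$j''(p)(r,r)\ge\gamma\|r\|_Q^2\qquad\forall p\in B_\xi(q),\ r\in Q, \tag{H1}$$

$$\|q-q_h\|_Q\le\xi. \tag{H2}$$

The *Lagrangian* is the function on $X$ given by

$$\mathcal L(p,v,y):=J(p,v)+l(y)-a(p,v)(y).$$

Thus $\mathcal L'_z=0$ is the state equation and $\mathcal L'_u=0$ is the adjoint equation. Put $\tilde u:=S(q_h)$. As in [1], we suppose that there are adjoint states $z,\tilde z\in V$ and $z_h\in V_h$ satisfying

$$\begin{aligned}
a'_u(q,u)(v,z)&=J'_u(q,u)(v)&&\forall v\in V,\\
a'_u(q_h,\tilde u)(v,\tilde z)&=J'_u(q_h,\tilde u)(v)&&\forall v\in V,\\
a'_u(q_h,u_h)(v_h,z_h)&=J'_u(q_h,u_h)(v_h)&&\forall v_h\in V_h.
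\end{aligned}$$

The proof compares the three points

$$x:=(q,u,z),\qquad\tilde x:=(q_h,\tilde u,\tilde z),\qquad x_h:=(q_h,u_h,z_h).$$

The only preparation it needs is the usual adjoint formula for the gradient.

**Proposition 2.1.** *We have*

$$\mathcal L'(x)(r,v,y)=j'(q)(r),\qquad\mathcal L'(\tilde x)(r,v,y)=j'(q_h)(r)\qquad\forall(r,v,y)\in X, \tag{2.2}$$

$$\mathcal L'(x_h)(r,v,y)=j_h'(q_h)(r)\qquad\forall(r,v,y)\in X_h. \tag{2.3}$$

**Proof.** By the state and adjoint equations, $\mathcal L'(x)(r,v,y)$ does not depend on $v$ or $y$. Differentiating $j(p)=\mathcal L(p,S(p),z)$ at $p=q$ gives $j'(q)(r)=\mathcal L'(x)(r,S'(q)r,0)$, which proves the first formula. For the other two, differentiate $j(p)=\mathcal L(p,S(p),\tilde z)$ and $j_h(p)=\mathcal L(p,S_h(p),z_h)$ at $p=q_h$ in the same way. $\square$

## 3. THE CASE WITHOUT CONSTRAINTS

The residual functional of [1] collects the residuals of the control, state and adjoint equations:

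$$\begin{aligned}
\rho(p,y,w):={}&\mathcal L'_q(x_h)(p)+\{l(y)-a(q_h,u_h)(y)\}\\
&+\{J'_u(q_h,u_h)(w)-a'_u(q_h,u_h)(w,z_h)\}.
\end{aligned}$$

In other words, $\rho(p,y,w)=\mathcal L'(x_h)(p,w,y)$. With $\delta q:=q_h-q$, $\delta u:=\tilde u-u$ and $\delta z:=\tilde z-z$, the estimator is

$$\eta:=\inf_{(p_h,y_h,w_h)\in X_h}\rho(p_h-q,\delta z-y_h,\delta u-w_h).$$

We split the error $x_h-x$ into the part caused by the change of control and the discretization error at fixed control:

$$d:=\tilde x-x=(\delta q,\delta u,\delta z),\qquad e:=x_h-\tilde x=(0,u_h-\tilde u,z_h-\tilde z).$$

**Theorem 3.1.** *Let the hypotheses of Section 2 hold, with $Q_{ad}=Q$ and $Q_{ad,h}=Q_h$. Then there are $q_*\in[q,q_h]\cap B_\xi(q)$ and $\theta\in(0,1)$ such that*

$$\eta=j''(q_*)(\delta q,\delta q)+\mathcal R, \tag{3.1}$$

*with the cubic remainder*

$$\mathcal R=\tfrac12\mathcal L'''(\tilde x+\theta e)(e,e,d)+\tfrac12\mathcal L'''(\tilde x-\theta d)(d,d,e). \tag{3.2}$$

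*Moreover,*

$$\gamma\|q-q_h\|_Q^2\le\eta-\mathcal R\le C\|q-q_h\|_Q^2, \tag{3.3}$$

*where $C$ is any Lipschitz constant of $j'$ on a set containing $q$ and $q_h$, for example $\max_{[q,q_h]}\|j''\|$.*

**Proof.** Consider the twice differentiable function

$$g(t):=\mathcal L'(\tilde x+te)(d)+\mathcal L'(\tilde x-td)(e).$$

The control component of $e$ is zero, so (2.2) gives

$$g(0)=j'(q_h)(\delta q),\qquad g(1)=\mathcal L'(x_h)(d)+\mathcal L'(x)(e)=\mathcal L'(x_h)(d).$$

By symmetry of the second derivative,

$$g'(0)=\mathcal L''(\tilde x)(e,d)-\mathcal L''(\tilde x)(d,e)=0.$$

Taylor's formula therefore reads $g(1)=g(0)+\frac12g''(\theta)$ for some $\theta\in(0,1)$, that is,

$$\mathcal L'(x_h)(d)=j'(q_h)(\delta q)+\mathcal R. \tag{3.4}$$

The mean value theorem for $t\mapsto j'(q+t\,\delta q)(\delta q)$, together with (H2), provides $q_*\in[q,q_h]\cap B_\xi(q)$ with

$$j'(q_h)(\delta q)-j'(q)(\delta q)=j''(q_*)(\delta q,\delta q). \tag{3.5}$$

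This number lies between $\gamma\|\delta q\|_Q^2$ and $C\|\delta q\|_Q^2$, by (H1) and the choice of $C$.

For $(p_h,y_h,w_h)\in X_h$, test (2.3) with $(p_h-q_h,-w_h,-y_h)$, add (3.4), and insert (3.5):

$$\rho(p_h-q,\delta z-y_h,\delta u-w_h)=j''(q_*)(\delta q,\delta q)+\mathcal R+j'(q)(\delta q)+j_h'(q_h)(p_h-q_h). \tag{3.6}$$

Without constraints, (2.1) says that $j'(q)=0$ and $j_h'(q_h)=0$. The last two terms vanish, and (3.1) and (3.3) follow. $\square$

Estimate (3.3) is [1, Theorem 3.1], with the same estimator and the same constants $\gamma$ and $C$. One may take $|\mathcal R|$ as the remainder in both inequalities of (1.3). Since $l$ is linear, $\mathcal R$ involves only third derivatives of $J$ and $a$. If $\|\mathcal L'''\|\le M$ on $[\tilde x,x_h]\cup[\tilde x,x]$, then

$$|\mathcal R|\le\tfrac M2\,\|d\|\,\|e\|\,(\|d\|+\|e\|)\le3M\max\{\|x-x_h\|,\|\tilde x-x_h\|\}^3, \tag{3.7}$$

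because $\|d\|\le\|x-x_h\|+\|e\|$. The remainder vanishes for linear-quadratic problems. It also vanishes for nonlinear problems when $e=0$.

**Remark 3.1.** The theorem in [1] does not specify its remainder. The proof there produces an expression different from (3.2), with third derivatives on $[x_h,\tilde x]\cup[x_h,x]$. A bound $M'$ for $\|\mathcal L'''\|$ on those segments controls our $\mathcal R$ as well. To see this, put $b:=x_h-x=d+e$ and

$$\hat g(t):=\mathcal L'(x_h-te)(b)-\mathcal L'(x_h-tb)(e).$$

Then $\hat g(0)=g(1)$, $\hat g(1)=g(0)$ and $\hat g'(0)=0$. Taylor's formula gives

$$|\mathcal R|\le\tfrac{M'}2\|b\|\,\|e\|\,(\|b\|+\|e\|)\le\tfrac{M'}2\big(\|x-x_h\|^3+\|\tilde x-x_h\|^3\big).$$

When the state and the adjoint state depend Lipschitz continuously on the control, the factor $\|d\|$ in (3.7) allows us to absorb part of the remainder.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $M$ be as in (3.7). Suppose in addition that $\|d\|\le K\|q-q_h\|_Q$ and $2MK^2\|e\|\le\gamma$ for some constant $K$. Then*

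$$\frac\gamma2\|q-q_h\|_Q^2-\frac{M^2K^2}{4\gamma}\|e\|^4\le\eta\le\Big(C+\frac\gamma2\Big)\|q-q_h\|_Q^2+\frac{M^2K^2}{4\gamma}\|e\|^4. \tag{3.8}$$

**Proof.** By (3.7) and Young's inequality,

$$|\mathcal R|\le\frac{MK^2}2\|e\|\,\|\delta q\|_Q^2+\frac{MK}2\|e\|^2\|\delta q\|_Q\le\frac\gamma4\|\delta q\|_Q^2+\frac\gamma4\|\delta q\|_Q^2+\frac{M^2K^2}{4\gamma}\|e\|^4.$$

Insert this into (3.3). $\square$

## 4. THE CASE OF CONTROL CONSTRAINTS

Identity (3.6) was derived without using the optimality of $q$ or $q_h$, so it remains valid under constraints.

**Theorem 4.1.** *Let the hypotheses of Section 2 hold, with convex sets $Q_{ad}$ and $Q_{ad,h}\subset Q_{ad}\cap Q_h$. Then, with $\mathcal R$ as in (3.2),*

$$\gamma\|q-q_h\|_Q^2\le\rho(p_h-q,\delta z-y_h,\delta u-w_h)-\mathcal R\qquad\forall p_h\in Q_{ad,h},\ y_h,w_h\in V_h. \tag{4.1}$$

**Proof.** Since $q_h\in Q_{ad}$ and $p_h\in Q_{ad,h}$, the last two terms of (3.6) are nonnegative by (2.1). Apply (H1) to the first term. $\square$

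**Remark 4.1.** In [1, Section 4], an interpolant $I_hq\in Q_{ad,h}$ is assumed to satisfy $P'(q)(q-I_hq)=q-I_hq$. Here $P'(q)$ is a generalized derivative of the projection onto $Q_{ad}$, which we take to be linear, as it is in all the cases treated there. For $p_h=I_hq$, the first argument of $\rho$ in (4.1) equals $P'(q)(I_hq-q)$. Taking the infimum over $y_h$ and $w_h$ gives [1, Theorem 4.1].

## 5. EXAMPLE

Let $\Omega$ be a bounded domain, $V=H_0^1(\Omega)$ with norm $\|\nabla\cdot\|_{L^2(\Omega)}$, and $Q=Q_h=\mathbb R$, without control constraints. For a fixed $\bar u\in V$, set

$$a(q,u)(v)=(\nabla u,\nabla v)_{L^2},\qquad l(v)=(\nabla\bar u,\nabla v)_{L^2},\qquad J(q,u)=\tfrac12q^2-q\|u-\bar u\|_V^2.$$

For every control, the state is $\bar u$ and the discrete state $u_h$ is its Ritz projection. Put $\varepsilon:=\|\bar u-u_h\|_V$. Then $j(p)=\frac12p^2$ and $j_h(p)=\frac12p^2-\varepsilon^2p$. Hence $q=0$, $q_h=\varepsilon^2$ and $\gamma=C=1$.

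All three adjoint states vanish, the discrete one by Galerkin orthogonality. Thus $d=(\varepsilon^2,0,0)$ and $\|e\|=\varepsilon$, and we find

$$\eta=\varepsilon^2(q_h-\varepsilon^2)=0,\qquad\|q-q_h\|_Q^2=\varepsilon^4,\qquad\mathcal R=-\varepsilon^4,$$

in agreement with (3.1). If $\bar u\notin V_h$, the upper bound for the control error therefore fails without a remainder. Here $K=1$ and $\mathcal L'''$ is constant. Choosing spaces with $0<\varepsilon\to0$ shows that the exponent $4$ in the first inequality of (3.8) cannot be increased.

## 6. CONCLUSIONS

Under the smoothness assumptions of [1] and hypotheses (H1) and (H2), Becker's estimator for the unconstrained problem equals the reduced Hessian at an intermediate point, applied to the control error, plus the explicit cubic term (3.2). The upper and lower bounds follow together. For conforming convex control constraints, two nonnegative terms are added to the identity, and the upper bound persists. As in [1], the weights in $\eta$ contain continuous solutions and must be approximated in practice; we have not analyzed that step.

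## REFERENCES

1. R. Becker. Estimating the control error in discretized PDE-constrained optimization. *J. Numer. Math.*, 14(3):163–185, 2006.
2. R. Becker and R. Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica*, 10:1–102, 2001.
3. F. Gaspoz, C. Kreuzer, A. Veeser, and W. Wollner. A posteriori error analysis for optimization with PDE constraints. arXiv:2503.13170, 2025.
4. E. Kammann, F. Tröltzsch, and S. Volkwein. A posteriori error estimation for semilinear parabolic optimal control problems with application to model reduction by POD. *ESAIM: M2AN*, 47(2):555–581, 2013.
5. M. Kartmann and S. Volkwein. Optimality-based control space reduction for high-dimensional control spaces. arXiv:2510.14479, 2025.
6. W. Liu and N. Yan. A posteriori error estimates for convex boundary control problems. *SIAM J. Numer. Anal.*, 39(1):73–99, 2001.
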